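# Exponential Lower Bounds for the Robinson Constant of $\ell_1$-Minimization at Random Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the restricted weak range space property (RSP), the stability bounds of Xu and Zhao for $\ell_1$-minimization are expressed through the Robinson constant of an optimality system. We bound this constant from below for an arbitrary fixed matrix with that property. Let the $r\times n$ matrix of measurements and side constraints have full row rank and the restricted weak RSP of order $k$, where $n\ge 2r$ and $k$ is at least a large constant multiple of $r^{2/3}\ln r$. Suppose the data come from a $k$-sparse signal with uniformly random support and standard Gaussian entries. Then, with probability at least $0.99$, the Robinson constant is at least $\frac12\exp(ck^2/r)$, for all choices of the residual norm, noise level and approximating polytope. For $r=O(k)$ the exponent has the right order, since some binary matrices attain $\exp(O(k))$. The lower bound concerns the constant and not the recovery error, which at order $k-1$ admits a bound with no Robinson constant.

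## 1. Introduction

Sparse signals are commonly reconstructed by minimizing the $\ell_1$-norm over the vectors consistent with the data. Let $A\in R^{m\times n}$, $B\in R^{l\times n}$ and $U\in R^{m\times h}$ have full row rank, and put $\phi(x)=U^T(Ax-y)$. Xu and Zhao [16] studied the model

$$
\min_x\big\{\|x\|_1:\ a_1\|y-Ax\|_2+a_2\|\phi(x)\|_\infty+a_3\|\phi(x)\|_1\le\varepsilon,\ \ Bx\le b\big\}, \tag{1}
$$

where $\varepsilon\ge0$ and the weights $a_i\ge0$ sum to one. It covers basis pursuit, its quadratically constrained version and the Dantzig selector. We allow $l=0$ and write

$$
C=\begin{bmatrix}A\\ B\end{bmatrix},\qquad d=\begin{bmatrix}y\\ b\end{bmatrix},\qquad r=m+l,\qquad \vartheta=\|(CC^T)^{-1}C\|_{\infty\to1}.
$$

Throughout, $C$ has full row rank.

Classical stability bounds depend on restricted isometry or null space constants [3, 5, 8]. Zhao, Jiang and Luo [17] assumed only the weak RSP and applied Hoffman's error bound to the optimality conditions of a linear program; see also [18]. Xu and Zhao extended this approach to (1). By [16, Theorem 4.4], under the restricted weak RSP of order $k$, each feasible $x$ has an optimal solution $x^*$ with

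$$
\|x-x^*\|_2\le\varepsilon'+2\sigma'\big\{2\sigma_k(x)_1+\hat\Upsilon\varepsilon+\Upsilon\|\phi(x)\|_\infty+\vartheta\|Bx-b\|_\infty\big\}. \tag{2}
$$

Here $\sigma_k(x)_1$ is the $\ell_1$-distance from $x$ to the $k$-sparse vectors, and $\varepsilon'$ is the accuracy of a polytope approximation. The numbers $\Upsilon$ and $\hat\Upsilon\ge\vartheta$ are built from matrix norms. The factor $\sigma'$ is the Robinson constant of the optimality system, and it is not estimated in [16]. We ask how small a good choice of the matrices can make it.

Several earlier results concern constants of this type.

- Cole, Hertrich, Tao and Végh [6] gave an example in which a near tie in the objective makes the Hoffman constant of a primal-dual system arbitrarily large.
- Bondar and Vavasis [2] proved exponential ill-conditioning for a particular family of linear programs.
- Chaudhry, Monod and Yano [4] bounded Hoffman constants of the LASSO in terms of active sets.
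- Rademacher and Shu [13] showed that wide Gaussian matrices have exponentially ill-conditioned square submatrices, and Shmalo [15] found the exact rate.
- For arbitrary matrices with non-collinear columns, Dadush et al. [7] bounded the related circuit imbalance below by $n/(\pi r^4)$.

The exponential bounds in this list need a random or specially constructed matrix. They leave open whether some designed matrix has a moderate $\sigma'$.

We rule this out for typical sparse signals when $n\ge2r$ and $k$ exceeds a large multiple of $r^{2/3}\ln r$. In that range, **every** pair $(A,B)$ satisfying the hypothesis of (2) has $\sigma'\ge\frac12\exp(ck^2/r)$ for most $k$-sparse Gaussian signals (Corollary 4.3). When $r=O(k)$, this is optimal up to the constant in the exponent (Theorem 5.1). To our knowledge, it is the first exponential lower bound on this constant that requires only the range space property and conditions on the dimensions.

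Section 2 reduces the question to finding a small entry in a basic solution of $Cx=d$. Section 3 constructs many well separated candidates. The main theorem is proved in Section 4. Section 5 treats special cases, sharpness and the true recovery error.

## Notation

We write $[n]=\{1,\dots,n\}$, $\bar J=[n]\setminus J$, and $\mathbf 1$ for a vector of ones. The positive part of $x$ is $x^+$, its restriction to $J$ is $x_J$, and $\|x\|_0$ counts its nonzero entries. A *basis* is a set $I\subseteq[n]$ of size $r$ for which the column submatrix $C_I$ is invertible. Its *tableau* is $C_I^{-1}C$, with rows indexed by $I$. For nonzero vectors, $\sin(\eta,\zeta)=\min_{\lambda\in R}\|\zeta-\lambda\eta\|_2/\|\zeta\|_2$, which is symmetric in $\eta$ and $\zeta$.

A *random $p$-sparse Gaussian vector* has a uniformly random support of size $p$ and independent $N(0,1)$ entries on it. We use Chernoff's bound in the form

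$$
\Pr(X\le EX/2)\le\exp(-EX/8) \tag{3}
$$

for a sum $X$ of independent variables with values in $[0,1]$.

## 2. Restricted weak RSP and the Robinson constant

**Definition 2.1** ([16]). The pair $(A^T,B^T)$ has the *restricted weak RSP of order $k$* if the following holds. For all disjoint $J_1,J_2\subseteq[n]$ with $|J_1|+|J_2|\le k$, some vector $\eta=A^T\nu+B^T\omega$ with $\omega\le0$ equals $1$ on $J_1$, equals $-1$ on $J_2$, and has $\|\eta\|_\infty\le1$. For $l=0$ this is the weak RSP of [17].

Pairing a null vector $v$ with an $\eta$ that matches its signs on $J$ gives

$$
\|v_J\|_1\le\|v_{\bar J}\|_1\qquad\text{whenever } Cv=0,\ |J|\le k. \tag{4}
$$

Our lower bound uses the property only through (4). In particular, any set of at most $k$ columns of $C$ is independent, so $k\le r$ when $n>r$.

We next recall the system defining $\sigma'$. In [16] the Euclidean unit ball is replaced by a polytope $P=\{z:M_P^Tz\le\mathbf 1\}$, where the columns of $M_P$ include all signed coordinate vectors. The unknown is $u=(x,t,\xi_1,\xi_2,v,w)$ with $w=(w_1,\dots,w_9)$. The inequalities are

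$$
\begin{gathered}
\pm x\le t,\qquad Bx\le b,\qquad a_1\xi_1+a_2\xi_2+a_3\mathbf 1^Tv\le\varepsilon,\\
M_P^T(y-Ax)\le\xi_1\mathbf 1,\qquad \pm\phi(x)\le\xi_2\mathbf 1,\qquad \pm\phi(x)\le v,\\
w_1+w_2\le\mathbf 1,\qquad \mathbf 1^Tw_4\le a_1w_3,\qquad \mathbf 1^T(w_5+w_6)\le a_2w_3,\\
w_7+w_8\le a_3w_3\mathbf 1,\qquad (t,\xi_1,\xi_2,v,w)\ge0.
\end{gathered} \tag{5}
$$

The equations are

$$
w_1-w_2+C^Tz(w)=0,\qquad \mathbf 1^Tt+\varepsilon w_3-d^Tz(w)=0, \tag{6}
$$

where

$$
z(w)=\begin{bmatrix}M_Pw_4+U(w_5-w_6+w_7-w_8)\\ -w_9\end{bmatrix}.
$$

Let $M_1$ be the coefficient matrix of (5), written with all inequalities in the form "$\le$". Let $M_2$ be that of (6), and let $M$ be obtained by stacking them.

The Robinson constant $\sigma'=\sigma(M_1,M_2)$ is defined as follows [14], [17, Section 2]. For a set $N$ of rows of $M_1$, consider the system

$$
\lambda^1_N\le\alpha_1,\qquad -\lambda^1\le\alpha_2,\qquad M_1^T\lambda^1+M_2^T\lambda^2=\alpha_3. \tag{7}
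$$

Take the least $\ell_\infty$-norm of a solution $(\lambda^1,\lambda^2)$. Then $\sigma(M_1,M_2)$ is the maximum of this value over $N$ and over all $\|(\alpha_1,\alpha_2,\alpha_3)\|_2\le1$ for which (7) is solvable.

**Lemma 2.2** (Hoffman [10], Robinson [14]; see [17, Lemma 2.4]). *If $\Theta=\{u:M_1u\le\pi_1,\ M_2u=\pi_2\}$ is nonempty, then every $u$ has a point $\hat u\in\Theta$ with*

$$
\|u-\hat u\|_2\le\sigma(M_1,M_2)\big(\|(M_1u-\pi_1)^+\|_1+\|M_2u-\pi_2\|_1\big).
$$

Our lower bounds use only this lemma. They therefore apply to any constant determined by $(M_1,M_2)$ for which it holds. The next lemma turns a near tie into a lower bound, in the spirit of the example in [6].

**Lemma 2.3.** *Let $\eta^T$ be row $i$ of the tableau of a basis $I$, and suppose that $\gamma=(C_I^{-1}d)_i\ne0$. Then, for all choices of $U,a_1,a_2,a_3,\varepsilon$ and $P$,*

$$
\sigma'\ge\frac{\|\eta\|_2}{\sqrt2\,|\gamma|}.
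$$

*Proof.* Let $z^T$ be row $i$ of $C_I^{-1}$, so that $\eta=C^Tz$ and $\gamma=d^Tz$. Changing the signs of $z,\eta,\gamma$ together, we may assume $\gamma<0$.

Put $w_1=(-\eta)^+$ and $w_2=\eta^+$. Choose $w_4$ and $w_9$ so that $(M_Pw_4,-w_9)=z$, and set all other components of $u$ to zero. Then $\|M_2u\|_1=|\gamma|$. Take $\pi_1=(M_1u)^+$ and $\pi_2=0$. The resulting set $\Theta$ contains $0$, and $M_1u\le\pi_1$. Lemma 2.2 gives $\hat u\in\Theta$ with $\|u-\hat u\|_2\le\sigma'|\gamma|$.

Since $\eta$ vanishes on $I\setminus\{i\}$, the inequalities defining $\Theta$ include $\hat t\ge0$, $\hat w_3\ge0$ and

$$
(\hat w_1)_j\ge0,\quad(\hat w_2)_j\ge0,\quad(\hat w_1+\hat w_2)_j\le0\qquad(j\in I\setminus\{i\}).
$$

Hence $C^Tz(\hat w)=\hat w_2-\hat w_1$ vanishes on $I\setminus\{i\}$, which forces $z(\hat w)=\lambda z$ for a scalar $\lambda$. The second equation in (6) gives $\lambda\gamma=\mathbf 1^T\hat t+\varepsilon\hat w_3\ge0$, so $\lambda\le0$. Therefore

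$$
\sqrt2\,\|u-\hat u\|_2\ge\|(w_2-w_1)-(\hat w_2-\hat w_1)\|_2=(1-\lambda)\|\eta\|_2\ge\|\eta\|_2.\qquad\square
$$

The same proof applies to the basis pursuit system [17, (13)], in which $z$ is a free variable and $w_3$ is absent. So our lower bounds also hold for the constant in [17, Theorem 3.2].

## 3. Construction of well separated tableau rows

In this section we assume (4) and $n\ge2r$. A set $Z\subseteq[n]$ with $|Z|\le k$ is contained in a basis. Let $I(Z)$ maximize $|\det C_I|$ among such bases, with ties broken by a fixed rule. Controlling a tableau by a maximal determinant is a classical device; see [11].

We first find a row that vanishes on $Z$ and has substantial mass on another set, even after its large entries are truncated.

**Lemma 3.1.** *Let $L,Z\subseteq[n]$ with $|L|=s\ge1$ and $|Z|\le k-s/2$. If $|L\setminus I(Z)|\ge s/5$, then some row $\eta^T$ of the tableau of $I(Z)$ satisfies*

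$$
\eta_Z=0,\qquad\|\eta\|_\infty\le1,\qquad\sum_{j\in L}\min\{|\eta_j|,2/s\}\ge\frac{s}{5r}. \tag{8}
$$

*Proof.* Write $I=I(Z)$ and $T=C_I^{-1}C$. Each row with index $i\in I\setminus Z$ vanishes on $Z$. By Cramer's rule, replacing column $i$ of $C_I$ by column $j$ of $C$ multiplies the absolute determinant by $|T_{ij}|$. This replacement keeps $Z$, so maximality gives $|T_{ij}|\le1$.

We claim that every $j\notin I$ satisfies

$$
\sum_{i\in I\setminus Z}\min\{|T_{ij}|,2/s\}\ge1. \tag{9}
$$

Let $J_0=\{i\in I\setminus Z:|T_{ij}|>2/s\}$. The claim is clear if $|J_0|\ge s/2$. Otherwise $|Z|+|J_0|<k$, so $J=Z\cup J_0\cup\{j\}$ has at most $k$ elements. Apply (4) to the null vector with $v_j=1$, $v_i=-T_{ij}$ for $i\in I$, and zeros elsewhere. This gives

$$
1\le\|v_J\|_1\le\sum_{i\in I\setminus(Z\cup J_0)}|T_{ij}|,
$$

and (9) follows. Now sum (9) over $j\in L\setminus I$ and choose the best of the at most $r$ rows. $\square$

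The hypothesis of Lemma 3.1 holds for many sets $Z$ at once when $L$ is part of a random support. Let $s\le p\le k$, and fix $F\subseteq[n]$ with $|F|\le k-p$. Let $(j_1,\dots,j_p)$ be a uniformly random sequence of distinct indices, and let $S$ be the set of its terms. Let $L$ consist of the terms in $s$ prescribed positions. For $Q\subseteq L$ with $|Q|\le s/100$, put

$$
Z_Q=F\cup(S\setminus L)\cup Q.
$$

Then $|Z_Q|\le k-s/2$. Call $L$ *regular* if $|L\setminus I(Z_Q)|\ge s/5$ for every such $Q$.

**Lemma 3.2.** *The set $L$ is regular with probability at least $1-\exp(-s/10)$.*

*Proof.* Fix the positions that make up $Q$, and condition on the terms in $S_0=(S\setminus L)\cup Q$. This determines $I=I(Z_Q)$, which contains $S_0$. The set $L\setminus Q$ is a uniform sample from $\bar S_0$ of size between $0.99s$ and $s$. The proportion of $\bar S_0$ that lies in $I$ is

$$
\frac{r-|S_0|}{n-|S_0|}\le\frac12.
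$$

Thus $|L\setminus I|$ has conditional mean at least $0.495s$. By Hoeffding's inequality for sampling without replacement [9], it is below $s/5$ with probability at most $\exp(-2(0.295)^2s)\le\exp(-0.17s)$. The positions of $Q$ can be chosen in at most $(100e)^{s/100}\le\exp(0.06s)$ ways. A union bound completes the proof. $\square$

The rows obtained in this way may be dominated by a few entries, and many of them may be almost parallel. The next lemma shows that a suitable weighting overcomes both difficulties. For $\delta\in(0,1]$ and a probability measure $\mu$ on a finite set of nonzero vectors, define

$$
\Psi(\eta,\zeta)=\frac1{\max\{\delta,\sin(\eta,\zeta)\}},\qquad\mathcal E(\mu)=\sum_{\eta,\zeta}\mu(\eta)\mu(\zeta)\Psi(\eta,\zeta).
$$

**Lemma 3.3.** *Let $r\ge3$, $|L|=s\ge r^{2/3}\ln r$ and $\delta=\exp(-s^2/(32000r))$. Let $\mathcal G\subseteq[-1,1]^L$ be a finite set with the following properties:*

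1. *Every $\zeta\in\mathcal G$ satisfies $\sum_j\min\{|\zeta_j|,2/s\}\ge s/(5r)$.*
2. *For every $Q\subseteq L$ with $|Q|\le s/100$, some member of $\mathcal G$ vanishes on $Q$.*

*Then some probability measure $\mu$ on $\mathcal G$ has $\mathcal E(\mu)\le K_0$, where $K_0$ is an absolute constant.*

*Proof.* Let $\mu$ minimize $\mathcal E$. Differentiating along the segment from $\mu$ to the point mass at $\eta$ gives

$$
\mathcal E(\mu)\le\sum_\zeta\mu(\zeta)\Psi(\eta,\zeta)\qquad\text{for every }\eta\in\mathcal G. \tag{10}
$$

We construct a random $\eta$ for which the right-hand side is bounded on average.

*Choosing the zeros.* For each $\zeta\in\mathcal G$, fix an index $i(\zeta)$ with $|\zeta_{i(\zeta)}|=\|\zeta\|_\infty$. Let

$$
H=\big\{j\in L:\ \mu\{\zeta:i(\zeta)=j\}>200/s\big\},
$$

so that $|H|\le s/200$. Form $D\subseteq L$ by including each index independently with probability $\beta=1/400$. By Markov's inequality, the event $\Omega=\{|D|\le s/200\}$ has probability at least $1/2$.

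On $\Omega$, choose $\eta\in\mathcal G$ vanishing on $H\cup D$, and put $\hat\eta=\eta/\|\eta\|_2$. Then

$$
\sin(\eta,\zeta)\ge\frac{\|\zeta_D\|_2}{\|\zeta\|_2}\quad(\zeta\in\mathcal G),\qquad\sum_\zeta\mu(\zeta)\,\hat\eta_{i(\zeta)}^2\le\frac{200}s. \tag{11}
$$

*Three estimates for $\Psi$.* Fix $\zeta\in\mathcal G$, and write

$$
\rho=\frac{\|\zeta\|_2}{\|\zeta\|_\infty}\in[1,\sqrt s],\qquad\Lambda=\frac{10r}{\beta\sqrt s}.
$$

(a) Let $E_1$ be the event $\|\zeta_D\|_1<\beta s/(10r)$. The sum $\sum_{j\in D}\min\{s|\zeta_j|/2,1\}$ has mean at least $\beta s^2/(10r)$. On $E_1$ it is less than half of this number. By (3),

$$
\Pr(E_1)\le\exp\big(-\beta s^2/(80r)\big)=\delta.
$$

Outside $E_1$ we have $\|\zeta_D\|_2\ge\|\zeta_D\|_1/\sqrt s\ge1/\Lambda$. Since $\|\zeta\|_2\le\rho$, (11) gives $\Psi(\eta,\zeta)\le\Lambda\rho$ on $\Omega\setminus E_1$.

(b) Let $E_2$ be the event $\|\zeta_D\|_2^2<\frac\beta2\|\zeta\|_2^2$. Applying (3) to $\sum_{j\in D}\zeta_j^2/\|\zeta\|_\infty^2$ gives $\Pr(E_2)\le\exp(-\beta\rho^2/8)$. On $\Omega\setminus E_2$, (11) gives $\Psi(\eta,\zeta)\le\sqrt{2/\beta}$.

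(c) Suppose $|\hat\eta_{i(\zeta)}|\le1/(2\rho)$, and put $\hat\zeta=\zeta/\|\zeta\|_2$. Coordinate $i(\zeta)$ of $\hat\zeta-(\hat\zeta^T\hat\eta)\hat\eta$ has modulus at least $1/(2\rho)$. The norm of this vector is $\sin(\eta,\zeta)$, so $\Psi(\eta,\zeta)\le2\rho$.

*Combining the estimates.* Put $\rho_0^2=(8/\beta)\ln r$. On $\Omega$ we have

$$
\Psi(\eta,\zeta)\le\sqrt{2/\beta}+\delta^{-1}1_{E_1}+\big(2\rho+\Lambda\rho\,1_{\{\rho>\rho_0\}}\big)1_{E_2}+4\Lambda\rho_0^3\,\hat\eta_{i(\zeta)}^2. \tag{12}
$$

Indeed, the first two terms cover all outcomes outside $E_2\setminus E_1$. On $E_2\setminus E_1$, the third term suffices if (c) applies or if $\rho>\rho_0$. In the remaining case, $\rho\le\rho_0$ and $1<4\rho^2\hat\eta_{i(\zeta)}^2$, so the last term dominates the bound $\Lambda\rho$ from (a).

Insert (12) into (10), bound the last term by (11), and integrate over $\Omega$. When $\rho>\rho_0$ we have $\Pr(E_2)\le1/r$. Hence

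$$
\tfrac12\mathcal E(\mu)\le\sqrt{2/\beta}+1+2\sup_{\rho\ge1}\rho\exp(-\beta\rho^2/8)+\frac{\Lambda\sqrt s}{r}+\frac{800\Lambda\rho_0^3}{s}.
$$

The fourth term equals $10/\beta$. The fifth is an absolute constant times $r(\ln r)^{3/2}/s^{3/2}$, and this ratio is at most $1$ by hypothesis. $\square$

## 4. Main result

We need one more lemma. It is the weighted second moment method familiar from capacity estimates [12]. The same estimate for pairs of slabs is used for Gaussian matrices in [15].

**Lemma 4.1.** *Let $\mathcal G\subseteq R^L\setminus\{0\}$ be finite, let $\delta\in(0,1]$, and fix numbers $o_\zeta\in[-1,1]$ for $\zeta\in\mathcal G$. If $g$ is standard Gaussian in $R^L$, then for every probability measure $\mu$ on $\mathcal G$,*

$$
\Pr\Big(\Big|\frac{\zeta^Tg}{\|\zeta\|_2}+o_\zeta\Big|\le\delta\ \text{ for some }\zeta\in\mathcal G\Big)\ge\frac1{100\,\mathcal E(\mu)}.
$$

*Proof.* Let $W_\zeta$ be the event associated with $\zeta$. The standard normal density is at least $1/20$ on $[-2,2]$ and at most $1/2$ everywhere. Thus $\delta/10\le\Pr(W_\zeta)\le\delta$.

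For nonparallel $\eta$ and $\zeta$, the two normal variables have joint density at most $1/(2\pi\sin(\eta,\zeta))$. Together with $\Pr(W_\zeta)\le\delta$, this gives $\Pr(W_\eta\cap W_\zeta)\le\delta^2\Psi(\eta,\zeta)$ for all pairs.

So $X=\sum_\zeta\mu(\zeta)1_{W_\zeta}$ satisfies $EX\ge\delta/10$ and $EX^2\le\delta^2\mathcal E(\mu)$. The result follows from $\Pr(X>0)\ge(EX)^2/EX^2$. $\square$

In the main theorem the signal may have an arbitrary sparse part $\bar x$. The vector $f$ allows a small fixed error in $y$ and a small slack in $b$.

**Theorem 4.2.** *There are absolute constants $c_0\ge1$ and $c_1,c_2>0$ with the following property. Let $C\in R^{r\times n}$ have full row rank, let $n\ge2r$, and let $(A^T,B^T)$ have the restricted weak RSP of order $k$. Let $s,p$ be positive integers with*

$$
r^{2/3}\ln r\le s\le p\le k.
$$

*Fix $\bar x,f\in R^n$ with $\|\bar x\|_0\le k-p$ and $\|f\|_1\le1/r$, and let $g$ be a random $p$-sparse Gaussian vector. Then, with probability at least $1-c_0\exp(-c_2p/s)$, the Robinson constant for the data $d=C(\bar x+\tau(g+f))$ satisfies*

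$$
\sigma'\ge\frac1{2\tau}\exp\Big(\frac{c_1s^2}r\Big) \tag{13}
$$

*simultaneously for all $\tau>0$ and all choices of $U,a_1,a_2,a_3,\varepsilon$ and $P$.*

*Proof.* Put $c_1=1/32000$ and $\delta=\exp(-c_1s^2/r)$. If $r<3$ or $s<25$, then $r$ is bounded, and so is $p/s\le r$. The statement is then vacuous for large $c_0$. We therefore assume $r\ge3$ and $s\ge25$.

*Splitting the support.* Let $F$ be the support of $\bar x$. List the support $S$ of $g$ in random order, and take $q=\lfloor p/s\rfloor$ disjoint blocks of $s$ consecutive terms. By Lemma 3.2, all blocks are regular except with probability at most $q\exp(-s/10)$. Condition on an ordered support for which they are. The entries of $g_S$ are still independent standard Gaussians.

*One block.* Fix a block $L$. For each $Q\subseteq L$ with $|Q|\le s/100$, Lemma 3.1 gives a tableau row satisfying (8) with $Z=Z_Q$. Let $\mathcal G$ be the set of restrictions of these rows to $L$. For each $\zeta\in\mathcal G$, fix one such row $\eta$ with $\eta_L=\zeta$. The set $\mathcal G$ satisfies the hypotheses of Lemma 3.3.

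Since $\eta$ vanishes on $F\cup(S\setminus L)$, the corresponding entry of the basic solution is

$$
\gamma=\eta^T\big(\bar x+\tau(g+f)\big)=\tau\|\zeta\|_2\Big(\frac{\zeta^Tg_L}{\|\zeta\|_2}+o_\zeta\Big),\qquad o_\zeta=\frac{\eta^Tf}{\|\zeta\|_2}.
$$

By (8), $\|\zeta\|_2\ge\|\zeta\|_1/\sqrt s\ge\sqrt s/(5r)$ and $|\eta^Tf|\le1/r$. Hence $|o_\zeta|\le5/\sqrt s\le1$. Each of the finitely many values $\gamma$ is nonzero almost surely. By Lemmas 3.3 and 4.1, with probability at least $1/(100K_0)$ one of the rows satisfies

$$
0<|\gamma|\le\tau\delta\|\eta_L\|_2\le\tau\delta\|\eta\|_2. \tag{14}
$$

This event does not depend on $\tau$. When it occurs, Lemma 2.3 gives (13).

*All blocks.* Given the ordered support, the event (14) for the block $L$ depends only on $g_L$. The events for different blocks are therefore independent. The total failure probability is at most

$$
\Big(1-\frac1{100K_0}\Big)^q+q\exp(-s/10).
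$$

Since $p/(2s)\le q\le r/s\le s$, this is at most $c_0\exp(-c_2p/s)$ for suitable absolute constants. $\square$

**Corollary 4.3.** *For every $\alpha\in(0,1)$ there are $K_\alpha,c_\alpha>0$ such that the following holds. Let $C$ have full row rank $r\ge2$, let $n\ge2r$, and let $(A^T,B^T)$ have the restricted weak RSP of order $k\ge K_\alpha r^{2/3}\ln r$. If $x$ is a random $k$-sparse Gaussian vector, $y=Ax$ and $b=Bx$, then with probability at least $1-\alpha$,*

$$
\sigma'\ge\tfrac12\exp(c_\alpha k^2/r)
$$

*for all choices of $U,a_1,a_2,a_3,\varepsilon$ and $P$.*

*Proof.* Put $q_0=\lceil c_2^{-1}\ln(c_0/\alpha)\rceil$, $K_\alpha=2q_0$ and $c_\alpha=c_1/(4q_0^2)$. Apply Theorem 4.2 with $\bar x=f=0$, $\tau=1$, $p=k$ and $s=\lfloor k/q_0\rfloor\ge k/(2q_0)$. $\square$

## 5. Special cases

We begin with the usual ranges of the dimensions. Table 1 lists what Corollary 4.3 gives for $n\ge2r$, for fixed $\alpha$, $K$ and $\theta$, and for large $k$.

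**Table 1.** Lower bounds for $\sigma'$.

| Number of rows | Lower bound |
|---|---|
| $r\le Kk$ | $\exp(\Omega(k))$ |
| $r\le Kk\ln(n/k)$, with $k\ge(\ln n)^3$ | $\exp(\Omega(k/\ln(n/k)))$ |
| $r\le k^\theta$, with $1<\theta<3/2$ | $\exp(\Omega(k^{2-\theta}))$ |

The first line is best possible, apart from the constant in the exponent.

**Theorem 5.1.** *There is an absolute constant $K$ such that, for every $k\ge1$, some full-row-rank matrix $A\in\{0,1\}^{m\times n}$ with $2m\le n\le Kk$ has the following properties.*

1. *$A^T$ has the weak RSP of order $k$.*
2. *Take $l=0$, $U=[\mathrm{Id}_m,0]\in R^{m\times n}$, $(a_1,a_2,a_3)=(0,1,0)$, $\varepsilon=1$ and $M_P=[\mathrm{Id}_m,-\mathrm{Id}_m]$. If $y=Ag$ for a random $k$-sparse Gaussian vector $g$, then $\sigma'\le\exp(Kk)$ with probability at least $1-\exp(-k)$.*

Since $a_1=0$, the polytope has no effect on the optimal $x$, so the cube suffices.

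*Proof.* We use the expander construction of [1]; see [8, Chapter 13]. For $n\ge4k$ it gives a binary matrix with $O(k\ln(en/k))$ rows and $O(\ln(en/k))$ ones per column that has the null space property of order $k$. That property implies the weak RSP of order $k$ [17, Section 2]. Take $n$ to be a sufficiently large constant multiple of $k$, and delete dependent rows. Then $2m\le n$, and $A$ has $O(n)$ nonzero entries.

Let $\Delta^+$ and $\Delta^-$ be the largest and smallest moduli of the nonzero minors of $M$, counting the empty minor as $1$. The matrix $M$ has $O(n)$ rows and columns.

If (7) is solvable, consider a minimal face of its solution set. This face contains a point obtained by solving a nonsingular square subsystem with equality and setting the other variables to zero. The rows of (7) are rows of $M^T$ or signed coordinate vectors. So every nonzero minor of its coefficient matrix is, up to sign, a minor of $M$. Cramer's rule gives

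$$
\sigma'\le O(\sqrt n)\,\Delta^+/\Delta^-. \tag{15}
$$

All rows of $M$ except the last have entries in $\{0,\pm1\}$, with $O(n)$ nonzero entries in total. The last row has entries $0$, $1$ and $\pm y_i$, and its squared norm has expectation $O(n)$. Hadamard's and Markov's inequalities give $\Delta^+\le\exp(O(n))$, except with probability at most $\frac12\exp(-k)$.

Now condition on the support $S$ of $g$. Only one row of $M$ involves $g$, so each minor is an affine function of $g_S$ with integer coefficients. A constant minor is zero or has modulus at least $1$. A nonconstant minor is Gaussian with variance at least $1$, so it lies in $[-t,t]$ with probability at most $t$. There are $\exp(O(n))$ minors. Hence $\Delta^-\ge\exp(-O(n))$, except with probability at most $\frac12\exp(-k)$. The result follows from (15) and $n=O(k)$. $\square$

Finally, we compare (2) with the true error. The next bound is a variant of the standard null space argument [5, 8].

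**Proposition 5.2.** *Let $(A^T,B^T)$ have the restricted weak RSP of order $k$, where $1\le k\le n$. For every feasible $x$ and every optimal $x^*$ of (1),*

$$
\|x-x^*\|_1\le2n\,\sigma_{k-1}(x)_1+(n+1)\Gamma,
$$

*where $\Gamma=\vartheta\max\{\|A(x^*-x)\|_\infty,\ \|b-Bx\|_\infty\}$.*

*Proof.* Put $v=x^*-x$, and let $|J|\le k$. Choose $\eta=A^T\nu+B^T\omega$ as in Definition 2.1, with signs opposite to those of $v$ on $J$. Then $(\nu,\omega)=(CC^T)^{-1}C\eta$ has $\ell_1$-norm at most $\vartheta$. Since $\omega\le0$ and $Bv\le b-Bx$, we have $\eta^Tv\ge-\Gamma$. Thus

$$
\|v_J\|_1\le\|v_{\bar J}\|_1+\Gamma. \tag{16}
$$

Let $S$ index the $k-1$ largest entries of $x$ in modulus. From $\|x^*\|_1\le\|x\|_1$ we get $\|v_{\bar S}\|_1\le\|v_S\|_1+2\sigma_{k-1}(x)_1$. For $j\notin S$, applying (16) to $J=S\cup\{j\}$ now gives $|v_j|\le\sigma_{k-1}(x)_1+\Gamma/2$. Applying it to $J=S$ gives $\|v\|_1\le2\|v_{\bar S}\|_1+\Gamma$. These two inequalities prove the bound. $\square$

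**Corollary 5.3.** *In Theorem 4.2, take $l=0$, $a_1=1$ and $f=0$. Regard $\tau Ag$ as noise in $y=A\bar x+\tau Ag$, and let $\varepsilon=\tau\|Ag\|_2$. Then every optimal solution of (1) satisfies*

$$
\|\bar x-x^*\|_1\le2(n+1)\vartheta\varepsilon,
$$

*which tends to zero with $\tau$. However, with the probability stated in Theorem 4.2, the right-hand side of (2) at $x=\bar x$ is at least $\|g\|_1\exp(c_1s^2/m)$ for every $\tau>0$.*

*Proof.* The vector $\bar x$ is feasible and $(k-1)$-sparse, and $\|A(x^*-\bar x)\|_\infty\le2\varepsilon$. Proposition 5.2 gives the first claim.

For the second, the weak RSP provides $\nu$ with $\|\nu\|_1\le\vartheta$ and $\nu^TAg=\|g\|_1$. Hence $\vartheta\varepsilon\ge\tau\|g\|_1$. The right-hand side of (2) is at least $2\sigma'\vartheta\varepsilon$, and (13) applies. $\square$

## 6. Conclusion

When $n\ge2r$ and $k$ exceeds a large multiple of $r^{2/3}\ln r$, the restricted weak RSP itself forces the Robinson constant to be at least $\exp(\Omega(k^2/r))$ at most $k$-sparse Gaussian signals. No choice of matrices, weights or polytope avoids this, and the exponent has the right order when $r=O(k)$. In this range, a stability bound with polynomial coefficients cannot come from a better estimate of $\sigma'$.

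The result concerns constants determined by the coefficient matrices of the optimality system, as in [16, 17]. It does not restrict error bounds tailored to one right-hand side or to a restricted set of points, as in [4]. We leave open whether an exponential lower bound holds for every data vector, what happens for smaller $k$, and what the exact exponent is when $r/k$ is unbounded.
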